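\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\bsi}{\boldsymbol{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dPhi}{\Phi_{\rm d}}
\newcommand{\rPhi}{\Phi_{\rm r}}
\newcommand{\wPhi}{\Phi_{\rm w}}
\newcommand{\xls}{x_{\rm ls}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Randomised thresholding at all times:\\ sharp approximation rates without a rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
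Splitting methods for sparse inversion can be modelled by a process that switches at rate $\lambda$ between a least-squares gradient flow and a thresholding flow. For a measurement matrix of full column rank, this process is known to converge weakly to the subgradient flow of the LASSO functional as $\lambda\to\infty$. General estimates for related randomised splittings give errors of order $\sqrt{T/\lambda}$ at time $T$.

We show that the expected maximal error on $[0,T]$ is at most of order $\min\{1,\sqrt{\log(2+T)/\lambda}\}$, for every matrix and every horizon. This order is exact for every LASSO problem whose solution is not zero. The upper bound also covers anisotropic total variation and discrete Allen--Cahn trajectories with a non-degenerate limit. We then describe the longtime behaviour. If the LASSO minimiser is unique, the process equilibrates at an exponential rate independent of $\lambda$. Otherwise it needs a time exponential in $\lambda$, and its stationary measure concentrates at a minimiser of maximal support.
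\end{abstract}

\section{Introduction}
A sparse vector is commonly recovered from linear measurements by minimising a least-squares misfit plus an $\ell_1$-penalty. Many algorithms treat the two terms in turn: a step that fits the data is followed by a step that thresholds. Binary classification uses a similar alternation, with a double-well potential in place of the penalty.

Latz \cite{Latz} introduced a continuous-time model of such algorithms, in which the alternation happens at random times. His main approximation theorem says that the model converges to the subgradient flow of the full target function when switching becomes fast. We determine how fast it converges and for how long the approximation lasts. We allow every measurement matrix, including the underdetermined ones that are typical in sparse recovery.

\subsection{Problem setting and motivation}
\paragraph{Randomised splitting.}
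Let $X:=\RR^n$ carry the Euclidean norm $\|\cdot\|$. For arbitrary $A\in\RR^{m\times n}$, $b\in\RR^m$ and $L\in\RR^{m'\times n}$, put
\[
\dPhi(x):=\tfrac12\|Ax-b\|^2,\qquad \rPhi(x):=\|Lx\|_1,\qquad \bar\Phi:=\dPhi+\rPhi .
\]
The case $L=\Id$ is the LASSO, and a discrete gradient $L$ gives anisotropic total variation. Let $(\bsi(t))_{t\ge0}$ be the Markov process on $\{0,1\}$ that changes its state at rate $\lambda$. The \emph{sparse inversion flow} $\zeta$ and its \emph{stochastic approximation} $\theta$ start from the same point $x_0$ and solve, for almost every $t$,
\begin{equation}\label{eq:flows}
\dot\zeta\in-\tfrac12\nabla\dPhi(\zeta)-\tfrac12\partial\rPhi(\zeta),\qquad
\dot\theta\in-(1-\bsi)\nabla\dPhi(\theta)-\bsi\,\partial\rPhi(\theta).
\end{equation}

\paragraph{Known results.}
For $L=\Id$ and $\mathrm{rank}(A)=n$, Theorem 6.4 in \cite{Latz} states that $\theta$ converges weakly to $\zeta$ as $\lambda\to\infty$. It states the same for a discrete Allen--Cahn equation, and it gives no rate. Theorem 5.3 in \cite{Latz} deduces exponential ergodicity from \cite{CH}. That proof needs the rank condition, which is noted there to exclude inpainting and dictionary learning.

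The closest quantitative result that we know is due to Dom\'inguez Corella and Hern\'andez \cite[Theorem 2.4]{DH}. They draw one of several convex potentials independently at deterministic times, spaced $1/\lambda$ apart in our notation. They bound the mean square error at each $t\le T$ by $c_T/\lambda$, and for the present potentials their argument gives a constant $c_T$ of order $T$. Finite-horizon bounds for a randomised implicit scheme are given in \cite{ES}. Results on infinite horizons, such as \cite{LW,MS}, concern smooth systems whose averaged dynamics is attracted to a single point.

\paragraph{Polyhedral geometry.}
If $A$ has a kernel, neither subflow is a strict contraction, so errors could accumulate. We exploit that both subflows act along finitely many directions, the rows of $A$ and $L$. This principle is known from the Skorokhod problem in polyhedra \cite{DI,KV} and from successive projections onto hyperplanes \cite{ADW}. Similarly, the subgradient flow of a polyhedral function responds to a perturbation by at most a multiple of the cumulative perturbation \cite{STG}. This fails for general convex functions \cite{SG}.

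In our problem, the cumulative perturbation still has size $\sqrt{T/\lambda}$. The main new step is to show that only its increments over windows of length one matter.

\subsection{Contributions and outline}
We write
\[
\omega(T,\lambda):=\min\Big\{1,\sqrt{\log(2+T)/\lambda}\Big\}.
\]
Our results are the following.
\begin{itemize}
\item For all $A,b,L$ we prove $\EE\sup_{t\le T}\|\theta(t)-\zeta(t)\|\le C\omega(T,\lambda)$, with Gaussian tails and $C$ independent of $T$ and $\lambda$. A matching lower bound holds for every LASSO problem with non-zero solution. This is our main result, Theorem~\ref{thm:main}.
\item We obtain the same upper bound in classification, on finite horizons in general and on all horizons if the flow has a non-degenerate limit (Theorem~\ref{thm:class}).
\item For the LASSO, $\sup_{t\ge0}\EE\|\theta(t)-\zeta(t)\|$ tends to zero for all initial values if and only if the minimiser is unique. The rate is then $\sqrt{\log\log\lambda/\lambda}$. The iterated logarithm is necessary in general, but disappears under a standard independence condition (Theorem~\ref{thm:fixed}).
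\item We remove the rank condition from the ergodicity theorem. The time needed to equilibrate is bounded in $\lambda$ if the minimiser is unique, and exponential in $\lambda$ otherwise (Theorem~\ref{thm:erg}). The stationary measure always concentrates within $O(\lambda^{-1/2})$ of one minimiser, which for large $\lambda$ has maximal support (Theorem~\ref{thm:impl}).
\end{itemize}
Sections~\ref{sec:sparse} and \ref{sec:class} collect facts about the two problems, and Section~\ref{sec:tools} provides our tools. We prove the approximation results in Section~\ref{sec:approx} and use them to study the longtime behaviour in Section~\ref{sec:long}. Section~\ref{sec:ill} contains two examples and Section~\ref{sec:concl} concludes.

\section{Sparse inversion}\label{sec:sparse}
Put $Q:=A^TA$ and fix a least-squares solution $\xls$, so that $\nabla\dPhi(x)=Q(x-\xls)$. The set $S:=\operatorname{argmin}\bar\Phi$ is non-empty, since $\bar\Phi$ is coercive modulo $\ker A\cap\ker L$. We write $\zeta(t,x)$ for the flow started at $x$.

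By \cite[Theorems 3.1 and 3.2]{Brezis}, the subgradient flow of a finite convex function has unique Lipschitz trajectories and is non-expansive in the initial value. The same theorems give
\begin{equation}\label{eq:speed}
\|\dot\zeta(t)\|\le\min\big\{\dist(0,\partial\bar\Phi(x_0)),\ \dist(x_0,S)/t\big\}\qquad\text{for almost every }t.
\end{equation}
By \cite{Bruck}, $\zeta(t)$ converges to a point of $S$.

\subsection{The set of minimisers}\label{sub:min}
In this subsection $L=\Id$. Then $S$ is compact, and $Ax$ and $\|x\|_1$ are constant on $S$; see \cite{Tib}. Hence $p:=-\nabla\dPhi(x)$ is the same for all $x\in S$. By optimality, $\|p\|_\infty\le1$, and $p_j=\sgn x_j$ whenever $x\in S$ and $x_j\ne0$. We have $S=\{0\}$ if $\|A^Tb\|_\infty\le1$, and $0\notin S$ otherwise. Define
\[
E:=\{j:|p_j|=1\},\qquad J:=\bigcup_{x\in S}\supp x\subseteq E,\qquad K:=\{v\in\ker A:\supp v\subseteq J\}.
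\]
Averaging minimisers gives some $x^\circ\in S$ with support $J$. Clearly $S\subseteq x^\circ+K$. Since $p\perp\ker A$, a point of $x^\circ+K$ belongs to $S$ if none of its entries has the opposite sign to that of $x^\circ$. Thus the minimiser is unique if and only if $K=\{0\}$. If it is not unique, we can move from $x^\circ$ along $K$ until an entry vanishes, and obtain a minimiser whose support is not $J$.

The next lemma is a standard consequence of quadratic growth; compare \cite{BNPS}.

\begin{lemma}\label{lem:attr}
Let $L=\Id$ and let $B\subseteq X$ be bounded. There is $c>0$ with $\dist(\zeta(t,x),S)\le e^{-ct}\dist(x,S)$ for all $x\in B$ and $t\ge0$.
\end{lemma}
\begin{proof}
We have
\[
\bar\Phi(x)-\min\bar\Phi=\tfrac12\|A(x-x^\circ)\|^2+\max_{s\in\{-1,1\}^n}\langle s-p,x\rangle ,
\]
and both terms are non-negative. So $S$ is the solution set of the linear system $Ax=Ax^\circ$, $\langle s-p,x\rangle\le0$ $(s\in\{-1,1\}^n)$. By Hoffman's lemma \cite{Hoffman}, the distance to the solution set of a consistent linear system is at most a constant times the largest violation. Hence $\bar\Phi-\min\bar\Phi\ge c\dist(\cdot,S)^2$ on the bounded set visited by trajectories from $B$. Convexity now gives
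\[
\frac{\dd}{\dd t}\dist(\zeta,S)^2\le-(\bar\Phi(\zeta)-\min\bar\Phi)\le-c\dist(\zeta,S)^2.\qedhere
\]
\end{proof}

\subsection{The stochastic approximation}
A \emph{signal} is a right-continuous function $\bsi:[0,\infty)\to\{0,1\}$ with finitely many jumps on bounded intervals. Every signal determines a path $\theta$ through \eqref{eq:flows}. The distance between two paths with the same signal never increases. If $L=\Id$, then $\dot\theta_j=-\sgn\theta_j$ at almost every time with $\bsi=1$, where $\sgn0=0$.

We will use
\[
\sigma:=1-2\bsi,\qquad u(t):=\int_0^t(1-\bsi),\qquad \tau(t):=2\int_0^t\bsi=t-\int_0^t\sigma ,
\]
and the \emph{local imbalance}
\[
D[s,t]:=\sup\Big\{\Big|\int_{s'}^{t'}\sigma\Big|:\ s\le s'\le t'\le t,\ t'-s'\le1\Big\}\in[0,1].
\]

\section{Classification}\label{sec:class}
In the classification problem of \cite{Latz}, the smooth part is the sum of a fidelity term and a discrete Dirichlet energy. After stacking matrices, it has the form $\dPhi$. The non-smooth part is $\wPhi(x):=\varepsilon^{-1}\sum_jW(x_j)$, where $\varepsilon>0$ and
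\[
W(s):=\tfrac12(1-s^2)\quad(|s|\le1),\qquad W(s):=|s|-1\quad(|s|>1).
\]
The function $\Psi(x):=\wPhi(x)+\|x\|^2/(2\varepsilon)$ is a sum of convex functions of single coordinates, and $\partial\wPhi(x)=\partial\Psi(x)-x/\varepsilon$.

Replacing $\rPhi$ by $\wPhi$ in \eqref{eq:flows} gives the \emph{discrete Allen--Cahn flow} $\xi$ and its stochastic approximation $\eta$. Both are well defined \cite[Section 3]{Latz}. Monotonicity of $\partial\Psi$ yields
\begin{equation}\label{eq:AClip}
\|\xi(t,x)-\xi(t,x')\|\le e^{t/(2\varepsilon)}\|x-x'\|.
\end{equation}

Let $\xi_*$ be an equilibrium and $I:=\{j:|\xi_{*,j}|=1\}$. Near $\xi_*$, the restriction of $\dPhi+\wPhi$ to $\mathcal M:=\{x:x_j=\xi_{*,j}\ (j\in I)\}$ is quadratic. We call $\xi_*$ a \emph{non-degenerate minimiser} if this quadratic has a positive definite Hessian and $|\nabla_j\dPhi(\xi_*)|<1/\varepsilon$ for all $j\in I$.

\section{Stability estimates and the switching process}\label{sec:tools}
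\subsection{A common Lyapunov function}
Let $\cN=-\cN$ be a finite set of non-zero vectors. For $\delta>0$ and $y\in X$, let $\cC_\delta(y)$ be the convex cone generated by those $v\in\cN$ with $\langle v,y\rangle\ge-\delta\|v\|$. We write $P_V$ for the orthogonal projection onto a subspace $V$.

The following lemma is a version of the invariant convex bodies used for the polyhedral Skorokhod problem. The idea goes back to Vladimirov and Kleptsyn and to Dupuis and Ishii; see \cite{DI,KV}. We prove the form that we need.

\begin{lemma}\label{lem:H}
There is $\kappa=\kappa(\cN)$ such that for every $\delta>0$ there is a convex function $H_\delta$ with $\|y\|\le H_\delta(y)\le\|y\|+\kappa\delta$ and the following property. If $y$ is absolutely continuous, $f$ is integrable and $\dot y\in-\cC_\delta(y)+f$ almost everywhere, then
\[
H_\delta(y(t))\le H_\delta(y(0))+\int_0^t\|f\|.
\]
\end{lemma}
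\begin{proof}
Let $\mathcal V$ consist of $X$ and all intersections of the hyperplanes $v^\perp$, $v\in\cN$. Choose $\gamma>0$ such that $\|P_Vv\|\ge\gamma\|v\|$ whenever $V\in\mathcal V$, $v\in\cN$ and $P_Vv\ne0$. Put $\kappa_0:=0$, $\kappa_{k+1}:=\kappa_k+\gamma^{-2}(\sqrt{\kappa_k}+2)^2$, $\kappa:=\sqrt{\kappa_n}$, and
\[
H_\delta(y):=\max_{V\in\mathcal V}\big(\|P_Vy\|^2+\delta^2\kappa_{\operatorname{codim}V}\big)^{1/2}.
\]
This function is convex, $1$-Lipschitz, and satisfies the stated bounds.

Let $V$, of codimension $k$, attain the maximum at $y$. Comparison with $X$ gives $\|y-P_Vy\|\le\delta\sqrt{\kappa_k}$. Suppose that $v\in\cN$ and $\langle P_Vy,v\rangle<0$. Then $V':=V\cap v^\perp$ has codimension $k+1$, and comparison with $V'$ gives
\[
\frac{\langle P_Vy,v\rangle^2}{\|P_Vv\|^2}=\|P_Vy\|^2-\|P_{V'}y\|^2\ge\delta^2(\kappa_{k+1}-\kappa_k).
\]
Hence $\langle P_Vy,v\rangle\le-\delta(\sqrt{\kappa_k}+2)\|v\|$, and so $\langle y,v\rangle\le-2\delta\|v\|$. Thus $v$ is not among the generators of $\cC_\delta(y)$. It follows that $\langle P_Vy,\cdot\rangle\ge0$ on $\cC_\delta(y)$.

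Now take a time $t>0$ at which $y$ and $H_\delta\circ y$ are differentiable and the inclusion holds, and let $V$ attain the maximum at $y(t)$. The function $H_\delta(y(\cdot))^2-\|P_Vy(\cdot)\|^2$ is minimal at $t$. Therefore
\[
\frac{\dd}{\dd t}H_\delta(y)^2=2\langle P_Vy,\dot y\rangle\le2H_\delta(y)\|f\|.
\]
This gives $\frac{\dd}{\dd t}H_\delta(y)\le\|f\|$ if $H_\delta(y(t))>0$. If $H_\delta(y(t))=0$, the derivative vanishes.
\end{proof}

Let $\cN$ consist of the non-zero rows of $A$ and $L$, the unit vectors $\mathrm e_j$, and their negatives. Then
\begin{equation}\label{eq:cone}
\|x-x'-y\|\le\delta\quad\Longrightarrow\quad Q(x-x')\in\cC_\delta(y),\qquad\partial\rPhi(x)-\partial\rPhi(x')\subseteq\cC_\delta(y).
\end{equation}
Indeed, by monotonicity in one dimension, each of these vectors is a non-negative combination of elements $v\in\cN$ with $\langle v,x-x'\rangle\ge0$. The same holds with $\Psi$ in place of $\rPhi$.

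Put $\delta_0:=1+\|\xls\|$. By \eqref{eq:cone} and $0\in\partial\rPhi(0)$, the cone $\cC_{\delta_0}(x)$ contains $\nabla\dPhi(x)$ and $\partial\rPhi(x)$. It also contains $\partial\wPhi(x)$, because $\partial W(s)$ has positive elements only if $s\ge-1$ and negative elements only if $s\le1$. Hence the compact sets
\[
B:=\{H_{\delta_0}\le\rho\}
\]
are invariant under all our flows and subflows.

\paragraph{Conventions.}
We fix $\rho$ so large that $B$ contains the unit ball, the initial value and, if $L=\Id$, the set $S$. All paths considered lie in $B$, so their speeds are uniformly bounded. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the optimisation problem and on $B$, and not on $\lambda$, the signal or any time variable. We assume $\lambda\ge1$. The law of $\bsi(0)$ is arbitrary.

\medskip
The next lemma shows that a forcing in the range of $Q$ acts only through an exponentially weighted average, although the dynamics need not contract.

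\begin{lemma}\label{lem:forced}
Let $\bsi$ be a signal and $f$ be integrable. Let $x,\tilde x$ be absolutely continuous on $[0,T]$ with $x(0)=\tilde x(0)$, and suppose that $d:=x-\tilde x$ satisfies
\[
\dot d\in-(1-\bsi)Qd-\bsi\big(\partial\rPhi(x)-\partial\rPhi(\tilde x)\big)-Qf
\]
almost everywhere. Then $\sup_{[0,T]}\|d\|\le C\sup_{[0,T]}\|w\|$, where $w(t):=\int_0^te^{u(s)-u(t)}f(s)\,\dd s$.
\end{lemma}
\begin{proof}
We have $\dot w=-(1-\bsi)w+f$. So $y:=d+Qw$ satisfies $y(0)=0$ and
\[
\dot y\in-(1-\bsi)Q(d+w)-\bsi\big(\partial\rPhi(x)-\partial\rPhi(\tilde x)\big).
\]
Let $\delta>(1+\|Q\|)\sup\|w\|$. Both $d+w$ and $d$ lie within $\delta$ of $y$, so $\dot y\in-\cC_\delta(y)$ by \eqref{eq:cone}. Lemma~\ref{lem:H} gives $\|y\|\le\kappa\delta$, and thus $\|d\|\le(\kappa+1)\delta$.
\end{proof}

\subsection{The switching process}
We write $\PP_s$ and $\EE_s$ for conditioning on the past up to time $s$.

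\begin{lemma}\label{lem:noise}
There are universal constants $q\in(0,1)$ and $M$ such that the following hold for all $s\ge0$.
\begin{itemize}
\item[(i)] For $T\ge0$ and $a>0$, we have $\PP_s(D[s,s+T]\ge a)\le6(1+T)e^{-\lambda a^2/16}$. Consequently, $\EE_sD[s,s+T]^2\le C\omega(T,\lambda)^2$.
\item[(ii)] Let $h\in(0,1]$, let $k\in[1,\lambda h]$ be an integer, and put $a:=\frac12\sqrt{kh/\lambda}$. Then
\[
G_s:=\Big\{\int_s^{s+h}\sigma\le-a,\ \ D[s,s+h]\le Ma\Big\}
\]
satisfies $\PP_s(G_s)\ge q^k$. The same holds with $-\sigma$ in place of $\sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
By the Markov property we may take $s=0$ and fix $\bsi(0)$.

(i) Let $0\le\alpha\le\lambda$. The matrix $\left(\begin{smallmatrix}\alpha-\lambda&\lambda\\ \lambda&-\alpha-\lambda\end{smallmatrix}\right)$ has the eigenvalue $\mu=\sqrt{\lambda^2+\alpha^2}-\lambda\le\alpha^2/(2\lambda)$. Its eigenvector $\varphi$ is positive, with $\varphi(0)/\varphi(1)=(\alpha+\sqrt{\lambda^2+\alpha^2})/\lambda\in[1,3]$. Hence $\varphi(\bsi(t))\exp(\alpha\int_0^t\sigma-\mu t)$ is a martingale. For $a\le l$, Doob's inequality with $\alpha=\lambda a/l$ and symmetry give
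\begin{equation}\label{eq:doob}
\PP\Big(\sup_{t\le l}\Big|\int_0^t\sigma\Big|\ge a\Big)\le6e^{-\lambda a^2/(2l)}.
\end{equation}
For $a>l$ this is trivial. Each interval in the definition of $D[0,T]$ lies in some $[j,j+2]$ with $j\in\{0,\dots,\lfloor T\rfloor\}$. A union bound with $l=2$ and level $a/2$ gives the tail estimate. Integrating it and using $D\le1$ gives the moment estimate.

(ii) Let $l\ge1/\lambda$. By scaling, the probability of $\{\int_0^l\sigma\le-\frac12\sqrt{l/\lambda}\}$ equals that of $\{\int_0^r\sigma\le-\frac12\sqrt r\}$ for switching rate one and $r=\lambda l\ge1$. At rate one, $r^{-1/2}\int_0^r\sigma$ is asymptotically standard normal by the central limit theorem for finite Markov chains. So the probability is at least $1/4$ for $r\ge r_0$, say. For $r\in[1,r_0]$, the event occurs whenever $\sigma=-1$ on $[1/4,r_0]$. Thus the probability has a universal lower bound $2q>0$.

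By \eqref{eq:doob}, we can choose $M$ such that with probability at least $q$ we have in addition $\sup_{t\le l}|\int_0^t\sigma|\le\frac M4\sqrt{l/\lambda}$. If both events occur on each of $k$ consecutive intervals of length $l=h/k$, then $G_0$ occurs. The Markov property finishes the proof.
\end{proof}

\section{Approximation properties}\label{sec:approx}
\subsection{Sparse inversion}
We first show that the approximation error is equivalent to the local imbalance. This statement is deterministic.

\begin{proposition}\label{prop:path}
\begin{itemize}
\item[(i)] For every signal, every $x_0\in B$ and every $T\ge0$,
\[
\sup_{t\le T}\|\theta(t)-\zeta(t)\|\le C\,D[0,T].
\]
\item[(ii)] Let $L=\Id$ and $\|A^Tb\|_\infty>1$. There are $c,t_0>0$, which may depend on $x_0$, such that for every signal and every $T\ge t_0$,
\[
\sup_{t\le T}\|\theta(t)-\zeta(t)\|\ge c\,D[t_0,T].
\]
\end{itemize}
\end{proposition}
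\begin{proof}
(i) Write $D:=D[0,T]$. As $B$ is bounded, we may assume $D\le1/2$. For $0\le s\le t\le T$ we then have
\begin{equation}\label{eq:clocks}
\Big|\int_s^t\sigma\Big|\le(1+t-s)D,\qquad u(t)-u(s)\ge\frac{t-s-1}4,\qquad 1+\tau(t)\ge\frac{1+t}2 .
\end{equation}

We compare $\theta$ with $\hat\zeta:=\zeta\circ\tau$. This time change moves the entire forcing into the range of $Q$. Indeed, the derivative of $\hat\zeta$ lies in $-\bsi(\nabla\dPhi(\hat\zeta)+\partial\rPhi(\hat\zeta))$, so $d:=\theta-\hat\zeta$ satisfies
\begin{equation}\label{eq:diff}
\dot d\in-(1-\bsi)Qd-\bsi\big(\partial\rPhi(\theta)-\partial\rPhi(\hat\zeta)\big)-\sigma Q(\hat\zeta-\xls).
\end{equation}
Lemma~\ref{lem:forced} applies with $f=\sigma(\hat\zeta-\xls)$. Fix $t\le T$ and put $g(s):=e^{u(s)-u(t)}(\hat\zeta(s)-\xls)$. By \eqref{eq:clocks}, $\|g(s)\|$ and $\|\dot g(s)\|$ are at most $Ce^{-(t-s)/4}$. Integration by parts gives
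\begin{equation}\label{eq:parts}
w(t)=\int_0^t\sigma g=g(0)\int_0^t\sigma+\int_0^t\dot g(s)\Big(\int_s^t\sigma\Big)\dd s .
\end{equation}
Using \eqref{eq:clocks} again, we get $\|w(t)\|\le CD$. Hence $\|d\|\le CD$ on $[0,T]$.

It remains to undo the time change. By \eqref{eq:speed}, $\|\dot\zeta(s)\|\le C/(1+s)$. So \eqref{eq:clocks} gives
\[
\|\zeta(\tau(t))-\zeta(t)\|\le\frac{C|\tau(t)-t|}{1+\min\{t,\tau(t)\}}\le CD.
\]

(ii) The limit $\bar x\in S$ of $\zeta$ has an entry $\bar x_j\ne0$. The function $g:=(p_j-\nabla_j\dPhi(\zeta))/2$ is Lipschitz and tends to $p_j=\pm1$. Choose $t_0$ such that $|g|\ge1/2$ and $p_j\zeta_j\ge|\bar x_j|/2$ on $[t_0,\infty)$.

Let now $d:=\theta-\zeta$ and $\Delta:=\sup_{[0,T]}\|d\|$. Since $D[t_0,T]\le1$, we may assume $\Delta<|\bar x_j|/2$. Then $\theta_j$ and $\zeta_j$ have sign $p_j$ on $[t_0,T]$, and \eqref{eq:flows} gives
\[
\sigma=\big(\dot d_j+(1-\bsi)(Qd)_j\big)/g\qquad\text{almost everywhere on }[t_0,T].
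\]
Here $1/g$ is bounded and Lipschitz. We integrate over an interval of length at most one and treat $\dot d_j/g$ by parts. This gives $D[t_0,T]\le C\Delta$.
\end{proof}

For a signal that switches every $h$ time units, we have $D[0,T]\le h$. So (i) also shows that Lie--Trotter splitting has order one uniformly on $[0,\infty)$. For the random signal, we arrive at our main result.

\begin{theorem}\label{thm:main}
Let $A,b,L$ be arbitrary and $x_0\in B$. For all $\lambda\ge1$, $T\ge0$ and $a>0$,
\begin{equation}\label{eq:main}
\PP\Big(\sup_{t\le T}\|\theta(t)-\zeta(t)\|\ge a\Big)\le6(1+T)e^{-c\lambda a^2},\qquad
\EE\sup_{t\le T}\|\theta(t)-\zeta(t)\|\le C\omega(T,\lambda).
\end{equation}
If $L=\Id$ and $\|A^Tb\|_\infty>1$, there are $c',t_0>0$, which may depend on $x_0$, such that
\[
\EE\sup_{t\le T}\|\theta(t)-\zeta(t)\|\ge c'\omega(T,\lambda)\qquad(\lambda\ge1,\ T\ge t_0+1).
\]
\end{theorem}
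\begin{proof}
The upper bounds follow from Proposition~\ref{prop:path}(i) and Lemma~\ref{lem:noise}(i).

For the lower bound, let $N:=\lfloor T-t_0\rfloor$, and let $k$ be the largest integer in $[1,\lambda]$ with $q^{k-1}\ge1/N$. Then $k\ge c\min\{\lambda,\log(2+T)\}$, with $c$ depending on $t_0$. We apply Lemma~\ref{lem:noise}(ii) with $h=1$ to $N$ consecutive unit intervals in $[t_0,T]$ and obtain
\[
\PP\Big(D[t_0,T]\ge\tfrac12\sqrt{k/\lambda}\Big)\ge1-(1-q/N)^N\ge1-e^{-q}.
\]
Proposition~\ref{prop:path}(ii) concludes the proof.
\end{proof}

Hence, for a LASSO problem with non-zero solution, the maximal error on $[0,T_\lambda]$ tends to zero in probability \emph{if and only if} $\log(2+T_\lambda)=o(\lambda)$. In particular, the uniformity in time in \cite[Theorem 6.4]{Latz} cannot be understood as a supremum over $[0,\infty)$.

\subsection{Classification}
\begin{theorem}\label{thm:class}
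For every $T_0$ there is $C$ such that
\begin{equation}\label{eq:class}
\sup_{t\le T}\|\eta(t)-\xi(t)\|\le C\,D[0,T]
\end{equation}
for all signals, all $x_0\in B$ and all $T\le T_0$. If $\xi(t,x_0)$ converges to a non-degenerate minimiser, then \eqref{eq:class} holds for all $T\ge0$ with one constant, which may depend on $x_0$. In both cases, \eqref{eq:main} holds for $\eta-\xi$ and the respective range of $T$.
\end{theorem}
\begin{proof}
1. Let $0<T\le T_0$ and $D:=D[0,T]$. In this step, constants may depend on $T_0$. Put $\hat\xi:=\xi\circ\tau$, $d:=\eta-\hat\xi$ and $z(t):=\int_0^t\sigma\nabla\dPhi(\hat\xi)$. Integration by parts as in \eqref{eq:parts} gives $\|z\|\le\delta:=CD$. As in \eqref{eq:diff}, the function $y:=d+z$ satisfies
\[
\dot y\in-(1-\bsi)Qd-\bsi\big(\partial\Psi(\eta)-\partial\Psi(\hat\xi)\big)+\bsi d/\varepsilon\subseteq-\cC_\delta(y)+\bsi d/\varepsilon .
\]
Lemma~\ref{lem:H} gives $\|y(t)\|\le\kappa\delta+\varepsilon^{-1}\int_0^t(\|y\|+\delta)$. By Gronwall's lemma, $\|d\|\le CD$. Since also $\|\hat\xi(t)-\xi(t)\|\le C|\tau(t)-t|\le CD$, we obtain \eqref{eq:class}.

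2. Let $\xi(t,x_0)$ converge to a non-degenerate minimiser $\xi_*$. At $\pm1$, the function $W$ has left derivative $-1$ and right derivative $1$. So $\xi_*$ has a neighbourhood with two properties. First, each $|\xi_j-\xi_{*,j}|$ with $j\in I$ decreases there at a speed bounded away from zero whenever it is positive. Second, trajectories on $\mathcal M$ contract there at some exponential rate $\mu>0$.

Choose $T_1>1$ with $e^{1/(2\varepsilon)-\mu(T_1-1)}\le1/2$. By \eqref{eq:AClip}, there is $r>0$ such that trajectories starting within $2r$ of $\xi_*$ stay in the neighbourhood up to time $T_1$ and lie on $\mathcal M$ during $[1,T_1]$. Thus $\xi(T_1,\cdot)$ is $\frac12$-Lipschitz on the ball of radius $2r$ around $\xi_*$.

Choose $t_1$ with $\|\xi(t)-\xi_*\|\le r$ for $t\ge t_1$. Let $T$ be arbitrary, and let $\Delta_k$ be the error at time $t_1+kT_1\le T$. Step 1, applied also to shifted signals, gives a constant $C_1$ with $\Delta_0\le C_1D$ and
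\[
\Delta_{k+1}\le\Delta_k/2+C_1D\qquad\text{whenever }\Delta_k\le r.
\]
If $2C_1D\le r$, induction gives $\Delta_k\le2C_1D$. Step 1 and \eqref{eq:AClip} then cover all other times in $[0,T]$. If $2C_1D>r$, the claim follows from the boundedness of $B$. The last assertion follows from Lemma~\ref{lem:noise}(i).
\end{proof}

\section{Longtime behaviour}\label{sec:long}
Throughout this section, $L=\Id$. Applying Proposition~\ref{prop:path}(i) from time $s$ gives
\begin{equation}\label{eq:restart}
\|\theta(s+t)-\zeta(t,\theta(s))\|\le C\,D[s,s+t].
\end{equation}
With Lemma~\ref{lem:attr}, we deduce
\begin{equation}\label{eq:drift}
\dist(\theta(s+t),S)\le e^{-ct}\dist(\theta(s),S)+C\,D[s,s+t].
\end{equation}
We iterate this over unit intervals and use Minkowski's inequality and Lemma~\ref{lem:noise}(i). This gives
\begin{equation}\label{eq:dist}
\big(\EE\dist(\theta(t),S)^2\big)^{1/2}\le e^{-ct}\dist(x_0,S)+C\lambda^{-1/2}\qquad(t\ge0).
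\end{equation}

The next lemma says that a moderate excess of thresholding forces small coordinates to zero.

\begin{lemma}\label{lem:zero}
There is $h\in(0,1/2]$ with the following property. Let $k,a,G_s$ be as in Lemma~\ref{lem:noise}(ii), and let $\bar x\in S$. Let $\theta,\tilde\theta$ be paths with the same signal that are within $a/4$ of $\bar x$ at time $s$. On $G_s$, for every $j$ with $\bar x_j=0$, the set
\[
\{t\in[s,s+h]:\ \bsi(t)=1,\ \theta_j(t)=\tilde\theta_j(t)=0\}
\]
has Lebesgue measure at least $a/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:restart} and non-expansiveness of $\zeta$, both paths stay within $a/4+CMa$ of $\bar x$ on $[s,s+h]$. So $|\nabla_j\dPhi|\le1+C_1a$ along them, with $C_1$ independent of $h$. Choose $h:=\min\{1/2,1/(4C_1)\}$. The function $r:=\max\{|\theta_j|,|\tilde\theta_j|\}$ satisfies
\[
\dot r\le\sigma+C_1a+\mathbf 1[\bsi=1,\ r=0]
\]
almost everywhere. After integration, $0\le r(s+h)\le a/4-a+a/4+\int_s^{s+h}\mathbf 1[\bsi=1,\ r=0]$.
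\end{proof}

We keep this $h$ for the rest of the section.

\subsection{The error at a fixed time}
The logarithm in Theorem~\ref{thm:main} comes from rare windows with a large imbalance. Whether the process recovers from them depends on the set of minimisers.

\begin{theorem}\label{thm:fixed}
\begin{itemize}
\item[(i)] If the columns of $A$ indexed by $E$ are linearly independent, then $\sup_{t\ge0}\EE\|\theta(t)-\zeta(t)\|\le C\lambda^{-1/2}$.
\item[(ii)] If the minimiser is unique, then $\sup_{t\ge0}\EE\|\theta(t)-\zeta(t)\|\le C\sqrt{\log\log\lambda/\lambda}$ for $\lambda\ge3$.
\item[(iii)] If the minimiser is not unique, let $x_0=\bar x\in S$ with $\supp\bar x\ne J$, so that $\zeta\equiv\bar x$. There are $c,t_1>0$, which may depend on $\bar x$, such that
\begin{equation}\label{eq:creep}
\PP\big(\|P_K(\theta(t)-\bar x)\|\ge c\,\omega(t,\lambda)\big)\ge1/6\qquad(t_1\le t\le e^{c\lambda}).
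\end{equation}
In this range, $\EE\|\theta(t)-\zeta(t)\|$ therefore has the exact order $\omega(t,\lambda)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $j\notin E$. By Lemma~\ref{lem:attr}, $|\nabla_j\dPhi(\zeta(t,x))|\le1-c$ for all large $t$, uniformly in $x\in B$. From then on, $|\zeta_j|$ decreases at speed at least $c/2$ whenever it is positive. So after a fixed time, all trajectories from $B$ are supported in $E$. The difference $d$ of two of them then satisfies $\frac{\dd}{\dd t}\|d\|^2\le-\|Ad\|^2\le-c\|d\|^2$.

Hence $\zeta(T_1,\cdot)$ is $\frac12$-Lipschitz on $B$ for some $T_1$. By \eqref{eq:restart},
\[
\EE\|\theta(s+T_1)-\zeta(s+T_1)\|\le\tfrac12\EE\|\theta(s)-\zeta(s)\|+C\lambda^{-1/2}.
\]
We iterate this and use Theorem~\ref{thm:main} on $[0,T_1]$.

(ii) For $t\le C\log\lambda$, use Theorem~\ref{thm:main}. For larger $t$, use Lemma~\ref{lem:attr} and \eqref{eq:dist}.

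(iii) 1. For $j\in J$, define the non-decreasing functions
\[
\Lambda_j(t):=\int_0^t\bsi\,(1-p_j\sgn\theta_j),\qquad\Lambda:=\sum_{j\in J}\Lambda_j.
\]
The projection $P_K$ annihilates $\nabla\dPhi$, $p$, and $\mathrm e_j$ for $j\notin J$. Hence $P_K\dot\theta=\bsi P_K(p-\sgn\theta)$, which integrates to
\begin{equation}\label{eq:PK}
P_K(\theta(t)-\bar x)=\sum_{j\in J}\Lambda_j(t)\,p_jP_K\mathrm e_j .
\end{equation}
Since $S\subseteq\bar x+K$, it follows that
\begin{equation}\label{eq:split}
\|\theta(s)-\bar x\|\le\Lambda(s)+\dist(\theta(s),S)\qquad(s\ge0).
\end{equation}

2. Let $N:=\lfloor t\rfloor$, let $k$ be the largest integer with $Nq^k\ge4$, and put $a:=\frac12\sqrt{kh/\lambda}$. If $t_1$ is large and $c$ is small, then $1\le k\le\lambda h$ and $k$ is of order $\log(2+t)$.

Call $s\in\{0,\dots,N-1\}$ \emph{good} if $\dist(\theta(s),S)\le a/8$. By \eqref{eq:dist}, each $s$ fails to be good with probability at most $C/k$, which is at most $1/4$ for large $t_1$. By Markov's inequality, there are at least $N/2$ good times with probability at least $1/2$.

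The successive good times are stopping times, and $G_s$ is decided by time $s+1$. So the probability that there are at least $N/2$ good times and that $G_s$ fails at all of them is at most $(1-q^k)^{N/2}\le e^{-2}$. Thus $G_s$ occurs at some good $s$ with probability at least $1/2-e^{-2}>1/3$.

At such an $s$, either $\Lambda(s)>a/8$, or \eqref{eq:split} allows us to apply Lemma~\ref{lem:zero} with $\tilde\theta=\theta$ and some $j\in J\setminus\supp\bar x$. In the second case, $\Lambda_j(s+h)\ge a/2$. Hence $\PP(\Lambda(t)\ge a/8)\ge1/3$.

3. By \eqref{eq:main}, outside an event of probability at most $6(1+t)e^{-c_1\lambda}$, all $\theta_j$ with $j\in\supp\bar x$ keep their sign on $[0,t]$. Here $c_1>0$ depends on $\bar x$. The exceptional probability is at most $1/6$ if $c\le c_1/2$ and $t_1$ is large. Outside this event, $\Lambda_j(t)=0$ for $j\in\supp\bar x$. Pairing \eqref{eq:PK} with $x^\circ-\bar x\in K$ then gives
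\[
\langle x^\circ-\bar x,P_K(\theta(t)-\bar x)\rangle=\sum_{j\in J\setminus\supp\bar x}|x_j^\circ|\Lambda_j(t)\ge\Lambda(t)\min_{j\in J}|x^\circ_j|.
\]
Together with Step 2, this proves \eqref{eq:creep}. The matching upper bound is \eqref{eq:main}.
\end{proof}

The condition in (i) holds whenever the columns of $A$ are in general position \cite{Tib}, even if $m<n$. We show in Section~\ref{sec:ill} that (ii) cannot be improved.

\subsection{Ergodicity}
Let $\mathrm W_1$ be the Wasserstein distance with cost $\|x-x'\|$. By Jensen's inequality, its powers dominate the truncated distances used in \cite{Latz}.

\begin{theorem}\label{thm:erg}
For every $A$ and $b$, the process $(\bsi,\theta)$ has a unique stationary measure. Let $\pi_\lambda$ be its $\theta$-marginal, and let $\mathcal W_\lambda(t)$ be the supremum of $\mathrm W_1(\PP(\theta(t)\in\cdot),\pi_\lambda)$ over initial states in $\{0,1\}\times B$.
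\begin{itemize}
\item[(i)] We always have $\mathcal W_\lambda(t)\le C\exp(-te^{-C\lambda})$.
\item[(ii)] If the minimiser is unique, then $\mathcal W_\lambda(t)\le Ce^{-ct}$ for all $\lambda\ge1$ and $t\ge0$.
\item[(iii)] If it is not unique, then $\mathcal W_\lambda(t)\ge c$ for all large $\lambda$ and all $t\le e^{c\lambda}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $R:=\max_{x\in B}\|x\|$. From any initial state, $\bsi=1$ on $[1,1+R]$ with probability at least $\frac12(1-e^{-2\lambda})e^{-\lambda R}\ge\frac14e^{-\lambda R}$. In that case, $(\bsi,\theta)=(1,0)$ at time $1+R$. This is Doeblin's condition. It yields a unique stationary measure on $\{0,1\}\times B$ and the total variation bound $(1-\frac14e^{-\lambda R})^{\lfloor t/(1+R)\rfloor}$, which implies (i). The argument applies to all larger sublevel sets of $H_{\delta_0}$. These exhaust $X$, so uniqueness holds on $\{0,1\}\times X$.

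(ii) By (i), it suffices to consider large $\lambda$. Let $S=\{\theta_*\}$, let $\theta,\tilde\theta$ be two paths with the same signal, and put
\[
d:=\theta-\tilde\theta,\qquad Z:=\sqrt\lambda\max\{\|\theta-\theta_*\|,\|\tilde\theta-\theta_*\|\}.
\]
By \eqref{eq:drift}, $\EE_sZ(s+1)\le e^{-c}Z(s)+C_1$. Put $\gamma:=(1+e^{-c})/2$ and $Z_0:=2C_1/(1-e^{-c})$. Then $\EE_sZ(s+1)\le\gamma Z(s)$ whenever $Z(s)>Z_0$.

1. We claim that there is $c_1>0$ with
\begin{equation}\label{eq:contr}
\EE_s\|d(s+1)\|\le(1-c_1)\|d(s)\|\qquad\text{whenever }Z(s)\le Z_0.
\end{equation}
Thresholding is non-expansive in each coordinate, so
\begin{equation}\label{eq:diss}
\frac{\dd}{\dd t}\|d\|^2\le-2(1-\bsi)\|Ad\|^2,\qquad\frac{\dd}{\dd t}|d_j|\le C(1-\bsi)\|Ad\|.
\end{equation}
Fix an integer $k$ with $\sqrt{kh}\ge8Z_0$, and let $\lambda\ge k/h$. By Lemma~\ref{lem:noise}(ii), the event $G_s\cap\{\int_{s+1/2}^{s+1}\sigma\ge0\}$ has conditional probability at least $q^{k+1}$. We work on this event and put $\Delta:=\int_s^{s+1}(1-\bsi)\|Ad\|$.

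By Lemma~\ref{lem:zero}, each $d_j$ with $j\notin J$ vanishes at some time in $[s,s+1/2]$. By \eqref{eq:diss}, $|d_j|\le C\Delta$ on $[s+1/2,s+1]$ for these $j$. Since $K=\{0\}$, the map $v\mapsto\|Av\|+\sum_{j\notin J}|v_j|$ is a norm. Hence
\[
\|d(s+1)\|\le\|d(t)\|\le C(\|Ad(t)\|+\Delta)\qquad(s+\tfrac12\le t\le s+1).
\]
We integrate against $1-\bsi$, whose integral over this interval is at least $1/4$, and get $\|d(s+1)\|\le C\Delta$. On the other hand, Cauchy--Schwarz and \eqref{eq:diss} give $2\Delta^2\le\|d(s)\|^2-\|d(s+1)\|^2$. So $\|d\|$ shrinks by a fixed factor on the event. As $\|d\|$ never increases, \eqref{eq:contr} follows.

2. We combine drift and contraction as in the weak Harris theorem \cite{HMS}. Choose $\beta>0$ with $(1-c_1)(1+\beta C_1)<1$, and put $U:=(\|d\|(1+\beta Z))^{1/2}$. Cauchy--Schwarz gives
\[
\big(\EE_sU(s+1)\big)^2\le\max\Big\{(1-c_1)(1+\beta C_1),\ \frac{1+\beta\gamma Z_0}{1+\beta Z_0}\Big\}\,U(s)^2,
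\]
where the two terms correspond to $Z(s)\le Z_0$ and $Z(s)>Z_0$. Since $\|d\|\le CU$ and $U(0)\le C\lambda^{1/4}$, we obtain $\EE\|d(t)\|\le C\lambda^{1/4}e^{-ct}$. By \eqref{eq:dist}, also $\EE\|d(t)\|\le C(e^{-ct}+\lambda^{-1/2})$. Now $\min\{\lambda^{1/4}e^{-ct},\lambda^{-1/2}\}\le e^{-2ct/3}$. Hence $\EE\|d(t)\|\le Ce^{-ct}$ with a smaller $c$.

3. Couple the process with a stationary copy, letting the signals run independently until they agree and together afterwards. They agree by time $t/2$ except with probability at most $e^{-\lambda t}$. Step 2, applied from time $t/2$, proves (ii).

(iii) Start the process at two distinct minimisers $x,x'$. The triangle inequality and \eqref{eq:main} give $\|x-x'\|\le2\mathcal W_\lambda(t)+2C\omega(t,\lambda)$.
\end{proof}

\subsection{Implicit regularisation}
If $S$ is not a point, one might expect $\pi_\lambda$ to spread over $S$. The next theorem shows that it does not.

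\begin{theorem}\label{thm:impl}
For every $A$, $b$ and $\lambda\ge1$, there is $x_\lambda\in S$ with
\[
\int\|x-x_\lambda\|^2\,\pi_\lambda(\dd x)\le C/\lambda .
\]
Every accumulation point of $x_\lambda$ as $\lambda\to\infty$ has the maximal support $J$.
\end{theorem}
\begin{proof}
1. Start at $(\bsi,\theta)=(1,0)$. Let $s_k$ be the duration of the $k$th visit of $\bsi$ to $0$, and let $r_k$ be the time spent in state $1$ before it. The points $(r_k,s_k)$ form a Poisson process on $(0,\infty)^2$ with intensity $\lambda^2e^{-\lambda s}\,\dd r\,\dd s$.

Let $Y(T)$ be the position of $\theta$ when the time spent in state $1$ first exceeds $T$. Then $Y$ is a Markov process on $B$, which is reset to $0$ by every $r$-interval of length $R$ without points. So it has a unique stationary law $\nu$, and the law of $Y(T)$ is within $(1-e^{-\lambda R})^{\lfloor T/R\rfloor}$ of $\nu$ in total variation. We fix $T:=R\lceil\lambda e^{\lambda R}\rceil$, so that this distance is at most $e^{-\lambda}$. Time averages of $Y$ are time averages of $\theta$ over $\{\bsi=1\}$. By the ergodic theorem, $\nu$ is therefore the stationary law of $\theta$ conditioned on $\bsi=1$.

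2. Let $F$ be a coordinate of $Y(T)$. It is a bounded function of the configuration $\Pi$ of the $N$ points with $r_k\le T$. The Poincar\'e inequality for Poisson processes \cite[Theorem 18.7]{LP} states that
\[
\operatorname{Var}F\le\EE\int_0^T\!\!\int_0^\infty g_r(s)^2\,\lambda^2e^{-\lambda s}\,\dd s\,\dd r,\qquad g_r(s):=F(\Pi\cup\{(r,s)\})-F(\Pi).
\]
The function $F$ is Lipschitz in the durations, because the subflows are non-expansive and have bounded speed. Moreover, $g_r(0)=0$. Integration by parts and Cauchy--Schwarz give Hardy's inequality
\[
\int_0^\infty g_r^2\,e^{-\lambda s}\,\dd s\le\frac4{\lambda^2}\int_0^\infty(g_r')^2e^{-\lambda s}\,\dd s.
\]
The Mecke equation \cite[Theorem 4.1]{LP} turns the expected integral over an added point into the expected sum over the points of $\Pi$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}F\le\frac4{\lambda^2}\,\EE\sum_{k=1}^N(\partial_{s_k}F)^2.
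\end{equation}

3. Fix $N$ and the $r_k$, and compare the durations $(s_k)$ with other durations $(\tilde s_k)$. We run the second path $\tilde\theta$ on the time axis of the first, multiplying its speed by $\tilde s_k/s_k$ during the $k$th visit. Then Lemma~\ref{lem:forced} applies, with $f=(1-\tilde s_k/s_k)(\tilde\theta-\xls)$ during that visit and $f=0$ when $\bsi=1$.

Put $u_k:=s_1+\dots+s_k$, and let $N_*$ be the largest number of the points $u_1,\dots,u_N$ in an interval of length one. Summing over the visits that have begun by time $t$, at most one of which is unfinished, we get
\[
\|w(t)\|\le C\sum_ke^{-(u(t)-u_k)_+}|\tilde s_k-s_k|\le C\sqrt{1+N_*}\,\Big(\sum_{k=1}^N|\tilde s_k-s_k|^2\Big)^{1/2}.
\]
Thus $\sum_k(\partial_{s_k}F)^2\le C(1+N_*)$ wherever $F$ is differentiable in the durations. By Rademacher's theorem, this is almost surely the case.

If $N_*>l$, then $s_{k+1}+\dots+s_{k+l}\le1$ for some $k\le N$. Since $N$ is independent of the durations and has mean $\lambda T$,
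\[
\PP(N_*>l)\le\lambda T\,\PP(\mathrm{Poisson}(\lambda)\ge l)\le\lambda Te^{2\lambda-l}.
\]
As $\log(\lambda T)\le C\lambda$, we find $\EE N_*\le C\lambda$. By \eqref{eq:var}, $\operatorname{Var}F\le C/\lambda$. With Step 1, $\int\|x-m_\lambda\|^2\,\nu(\dd x)\le C/\lambda$ for the mean $m_\lambda$ of $\nu$.

4. Let now $(\bsi,\theta)$ be stationary. We have $\PP_0(\bsi(1/\lambda)=1)\ge1/3$ and $\|\theta(1/\lambda)-\theta(0)\|\le C/\lambda$. Therefore
\[
\tfrac13\EE\|\theta(0)-m_\lambda\|^2\le2\EE\big[\bsi(1/\lambda)\|\theta(1/\lambda)-m_\lambda\|^2\big]+C/\lambda^2\le C/\lambda.
\]
Letting $t\to\infty$ in \eqref{eq:dist} gives $\int\dist(x,S)^2\pi_\lambda(\dd x)\le C/\lambda$, so $\dist(m_\lambda,S)\le C\lambda^{-1/2}$. The first assertion follows, with $x_\lambda$ the projection of $m_\lambda$ onto $S$.

5. Suppose that $x_\lambda\to\bar x$ along a sequence $\lambda\to\infty$, with $\supp\bar x\ne J$. Start $\theta$ at $\bar x$ and drive it with the signal of a stationary copy. By non-expansiveness,
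\[
\sup_{t\ge0}\EE\|\theta(t)-\bar x\|\le2\int\|x-\bar x\|\,\pi_\lambda(\dd x)\to0.
\]
This contradicts \eqref{eq:creep} at $t=e^{c\lambda}$.
\end{proof}

\section{Illustrations}\label{sec:ill}
\subsection{A repeated column}
We duplicate the variable in the scalar example of \cite{Latz} and consider $\bar\Phi(x)=\frac12(x_1+x_2-4)^2+\|x\|_1$. Here $S$ is the segment from $(3,0)$ to $(0,3)$. The flow $\zeta$ started at the sparse minimiser $(3,0)$ does not move. By Theorem~\ref{thm:fixed}(iii), the mean distance of $\theta(t)$ from this point is of order $\sqrt{\log t/\lambda}$ for $t_1\le t\le e^{c\lambda}$.

By uniqueness, $\pi_\lambda$ is invariant under exchanging the coordinates. Theorem~\ref{thm:impl} then shows that it concentrates at $(3/2,3/2)$. So, over exponentially long times, randomised thresholding replaces a sparse solution by a dense one.

\subsection{The iterated logarithm is necessary}
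Let $n=3$ and $L=\Id$, and let $A$ be the orthogonal projection onto $v^\perp$, where $v:=(1,1,-2)$. The vectors $p:=(1,1,1)$ and $z:=(2,0,1)$ lie in $v^\perp$. For $b:=A\mathrm e_1+p$, the minimisers are the non-negative points of $\mathrm e_1+\RR v$. Hence $S=\{\mathrm e_1\}$. From $x_0:=\mathrm e_1+z$, the flow is $\zeta(t)=\mathrm e_1+e^{-t/2}z$.

Consider also the data $A\bar x+p$, where $\bar x:=(1,0,1)$. This second problem has the minimisers $\bar x+sv$, $0\le s\le1/2$. So \eqref{eq:creep} applies, with $K=\RR v$, to its stochastic approximation $\tilde\theta$ started at $\bar x$.

Drive both problems with the same signal and put $T:=\frac14\log\lambda$. By \eqref{eq:main}, we have $\sup_{t\le T}\|\tilde\theta(t)-\bar x\|<e^{-T}$ with probability tending to one. On this event,
\[
\theta(t)=\tilde\theta(t)-\mathrm e_3+e^{-u(t)}z\qquad(t\le T).
\]
Indeed, the right-hand side solves the linear equation when $\bsi=0$, and it has the same signs as $\tilde\theta(t)$ throughout. Since $z\perp v$, the vectors $\theta(T)-\zeta(T)$ and $\tilde\theta(T)-\bar x$ have the same component along $v$. For large $\lambda$, \eqref{eq:creep} thus gives
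\[
\EE\|\theta(T)-\zeta(T)\|\ge c\sqrt{\log\log\lambda/\lambda}.
\]
Hence Theorem~\ref{thm:fixed}(ii) is sharp.

\section{Conclusions and outlook}\label{sec:concl}
We have determined the order of the approximation error of randomised thresholding, jointly in the switching rate and the horizon, without any assumption on the measurement matrix. The error is governed by the imbalance of the signal over unit windows. The longtime behaviour is governed by uniqueness of the minimiser, for which full rank is only a sufficient condition. Three questions remain open.

\paragraph{The selected minimiser.}
Theorem~\ref{thm:impl} does not show that $x_\lambda$ converges, and it does not identify the limit. We expect a description in terms of the large deviation costs of driving single coordinates to zero.

\paragraph{Dimension.}
Our constants depend on the angles between subspaces determined by the rows of $A$ and $L$. The constant $\kappa$ constructed in Lemma~\ref{lem:H} grows at least exponentially in $n$. Better bounds for structured or random matrices would be useful.

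\paragraph{Degenerate limits in classification.}
For Allen--Cahn trajectories that approach a degenerate or unstable equilibrium, Theorem~\ref{thm:class} only covers finite horizons. We have not determined how long the approximation lasts in these cases.

\end{document}
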